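# Foresight and Reinforcement Learning in Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether reinforcement learners still find the subgame perfect Nash equilibrium (SPNE) outcome when they look further ahead. We extend Pak and Xu's two-moves foresight rule to any horizon: a player solves the next $k$ moves by backward induction, using perturbed averages of past payoffs. Every action is then tried infinitely often, and the perturbations vanish in probability. Yet with two or more players, play converges to the SPNE outcome in all generic games if and only if every horizon is at most two, or every horizon is one or infinite. Under any other profile of horizons, play can converge to an outcome that is not even Nash. In the four-move centipede game this happens with probability one when both players see three moves. All horizons work in common-interest games, but not in zero-sum games.

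Key words: reinforcement learning, limited foresight, extensive-form games

JEL Classification: C72, D83

## 1 Introduction

Very simple players can learn backward induction. Jehiel and Samet [4] and Laslier and Walliser [5] show this for players who respond only to the past payoffs of their own actions. Pak and Xu [9] give general conditions for convergence, and their most sophisticated example is a player who also anticipates the move after her own. It is natural to expect that a player who sees three moves, or ten, will do at least as well. The following example shows otherwise.

**Example 1.** Consider McKelvey and Palfrey's [6] centipede game, with payoffs in dimes. Player 1 moves at $z_1$ and $z_3$, and player 2 at $z_2$ and $z_4$. The mover either takes (down) or passes (right). In the SPNE, she takes at every node.

```
 z1 ------ z2 ------ z3 ------ z4 ------ w5 (64,16)
 |         |         |         |
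 w1        w2        w3        w4
(4,1)     (2,8)    (16,4)    (8,32)
```

Figure 1: Example 1.

If both players see one move, two moves, or at least four, play converges to $w_1$. If both see three moves, it converges almost surely to $w_2$. Player 1 then earns 2 in the long run, although she could have 4 by taking.

The reason is that the record of play at $z_4$ is a selected sample. Player 2 passes at $z_2$ only when he misjudges a payoff. At least a third of the time, his mistake is to overrate $w_5$, and then he passes at $z_4$ too. Such mistakes become rare, but the record at $z_4$ contains nothing else. Player 1's foresight at $z_1$ ends exactly at $z_4$. She reads the record, concludes that both players want to get there, and passes. □

Our main result determines all the profiles of horizons under which learning succeeds in every generic game. There are just two families: no horizon exceeds two, or every horizon is one or infinite. In particular, two-moves players succeed among themselves, and so do players with unlimited foresight, but a mixture of the two can fail. We also give a condition on the game that guarantees convergence. It covers common-interest games at all horizons. In a zero-sum game, by contrast, a player who sees three moves can permanently miss a win that requires only her own moves.

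The idea that a deviation reveals a payoff perturbation, and so predicts further deviations, goes back to Fudenberg, Kreps, and Levine [2]. The closest learning result that we know is due to Fudenberg and He [1], who study patient Bayesian agents. They obtain the SPNE outcome when nobody moves twice on a path. Adapting an example of Li and Pan, they also show that with repeated moves, selection among experimenters can sustain a Nash outcome that is not subgame perfect [1, Section 3.2]. Their example exhibits particular steady states. In Example 1 the failure has probability one, and the limit gives a player less than her maxmin payoff.

Deeper search is known to be harmful in some games when the evaluation function is fixed (Nau [7]) or the search budget is finite (Nguyen and Ramanujan [8]). Small samples can sustain passing in the centipede game (Sandholm, Izquierdo, and Izquierdo [11]). Our players, in contrast, collect unlimited data at every node. Jehiel [3] and Rampal [10] study limited foresight through equilibrium concepts built for it, whereas we ask when it leads to the ordinary SPNE.

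Section 2 defines the rule. Section 3 proves the convergence condition and the classification of horizons. Section 4 treats common-interest and zero-sum games, and Section 5 concludes.

## 2 The Model

Let $\mathscr G$ be a finite perfect-information game without chance moves. We assume it is *generic*: no player has the same payoff at two terminal nodes. Decision nodes with a single action, called *forced moves*, are allowed. We identify an action with the node it leads to. The mover at $z$ is $i(z)$, the subgame at $z$ is $\mathscr G_z$, its set of nodes is $G_z$, and its SPNE payoff vector is $u(z)$.

The game is played in periods $t=1,2,\dots$, and $\xi_t$ is the path followed in period $t$. Let $N_t(y)$ be the number of periods before $t$ in which $y$ was reached. Let $\bar u_t(y)$ be the average payoff vector over those periods, or zero if there are none. Player $i$'s *error* at $y$ is

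$$e^i_t(y)=\frac{\varepsilon^{i,y}_t}{\max\{1,N_t(y)\}},$$

where the $\varepsilon^{i,y}_t$ are independent, with density $f$ and tail $\bar F(x)=\int_x^\infty f$. We maintain the following assumption, which holds for exponential, half-normal and lognormal errors, among others.

**Assumption 1.** The density $f$ is positive on $(0,\infty)$ and zero on $(-\infty,0)$. For some $\delta,x_0>0$, the function $x^{1+\delta}f(x)$ is nonincreasing on $[x_0,\infty)$.

Player $i$ has a *horizon* $k_i\in\{1,2,\dots,\infty\}$. The *frontier* of her node $z$ consists of the nodes exactly $k_i$ moves after $z$ and the terminal nodes fewer than $k_i$ moves after $z$. She cuts $\mathscr G_z$ at the frontier and gives each frontier node $y$ the payoff vector

$$\bar u_t(y)+e^i_t(y)\,(1,\dots,1).$$

She solves this truncated game by backward induction and plays its first move, denoted $\sigma_t(z)$. Ties have probability zero and are broken in a fixed order. The choice $\sigma_t(z)$ is defined whether or not $z$ is reached. For $k_i=2$ this is the two-moves foresight rule of [9, Section 4.3]. For $k_i=1$ it is sample averaging with nonnegative errors.

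Write $P_t$ for probability conditional on the periods before $t$. Play *converges to* a terminal node $w$ if $P_t(w\in\xi_t)\to1$. By Lemma 3 below, the fraction of periods ending at $w$ then tends to one. Asymptotic statements hold almost surely unless we say otherwise.

As in [9], a player's errors stay fixed during a play. Reaching a node can therefore reveal something about the errors used there. This matters even at horizon two.

**Example 2.** A single player with horizon two chooses between a payoff of 3 and a node $z$. At $z$ she chooses between $w$, paying 2, and $w'$, paying 1. She ends at whichever of the three terminal nodes looks best. All counts tend to infinity by Lemma 2, so for each $\eta>0$,

$$P_t(w\in\xi_t)\le\bar F(N_t(w)),\qquad P_t(w'\in\xi_t)\ge(1-o(1))\,\bar F\big((2+\eta)N_t(w')\big).$$

Fix $q<1/3$ and take $\eta$ small. Whenever $N_t(w')<qN_t(z)$, the probability of $w'$ given $z$ is at least $1/2-o(1)$. Lemma 3 gives $\liminf N_t(w')/N_t(z)\ge1/3$. □

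Thus the convergence in *every subgame* asserted by Theorems 2 and 7 of [9] does not hold for two-moves foresight. The proof there assigns the errors their unconditional distribution at the times when $z$ is reached. Convergence of the outcome at horizon two needs a new argument, which we supply.

## 3 Main Results

We first show that exploration never stops. We then give a condition for convergence, and finally classify the horizons.

We repeatedly use Lévy's form of the Borel–Cantelli lemma [12, Theorem 12.15]. It says that if $B_t$ is determined by the end of period $t$, then $\sum\mathbb 1(B_t)$ and $\sum P_t(B_t)$ are either both finite, or both infinite with asymptotically equal partial sums.

### 3.1 Exploration

A *modified process* is one in which the averages $\bar u_t(y)$ are replaced by uniformly bounded functions $\hat u_t(y)$ of $\xi_1,\dots,\xi_{t-1}$. The three lemmas of this subsection hold for all modified processes, including the original one. Let all coordinates of the estimates lie in $[-K,K]$, and put $D=2K+1$.

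The first lemma says that even a very unlikely pattern of choices is not mainly caused by huge errors.

**Lemma 1.** *There is a constant $M$ such that, for every $t$ and every event $A$ determined by $\sigma_t$,*

$$P_t(A\text{ and all errors are at most }M)\ge\tfrac12P_t(A).$$

*Proof.* Let $\ell$ be the number of errors drawn in a period. Choose $\lambda>1$ with $\ell^22^\ell\lambda^{-\delta}\le1/2$. Put $M_h=(2\lambda)^h\max\{D,x_0\}$ and $M=M_\ell$.

If some error exceeds $M$, then one of the intervals $(M_h,M_{h+1}]$, $0\le h<\ell$, contains no error. Let $J$ index the errors above that interval, and let $m$ be the least of them. Subtract $m-m/\lambda$ from each error in $J$. These errors still exceed $2M_h\ge M_h+D$, and the differences among them are unchanged. Hence every comparison of two frontier nodes is unchanged, and so is $\sigma_t$.

Fix $h$, $J$ and the index of $m$. The transformation is then linear with determinant $1/\lambda$. By Assumption 1 it multiplies the joint density by at least $\lambda^{1+\delta}$. It maps the corresponding part of $A$ into $A$, so that part has probability at most $\lambda^{-\delta}P_t(A)$. There are at most $\ell^22^\ell$ parts. □

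**Lemma 2.** *For every node $y$, we have $P_t(y\in\xi_t)>0$ for all $t$, and $N_t(y)\to\infty$.*

*Proof.* Let $y$ be a child of $z$, and let $i=i(z)$. Call the errors of $i$ at nodes of $G_y$ *inner*, and all other errors *outer*. Let $B$ be the event that all outer errors are at most $M$, and that every node preceding $y$ that uses only outer errors chooses the path to $y$. By Lemma 1, $P_t(B)\ge P_t(z\in\xi_t)/2$.

Suppose $B$ occurs and all inner errors exceed $M+D$. Consider a node preceding $y$ that uses an inner error. In its truncated game, every player prefers every frontier node in $G_y$ to every frontier node outside $G_y$. So this node also chooses the path to $y$, and $y$ is reached. Since $B$ is independent of the inner errors,

$$P_t(y\in\xi_t)\ge\tfrac12P_t(z\in\xi_t)\,\bar F\big((M+D)\max\{1,N_t(y)\}\big)^{|G_y|}.$$

Positivity follows by induction from the root. If $z$ were reached infinitely often while $N_t(y)$ stayed bounded, the right side would not be summable, contrary to Lévy's lemma. □

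In particular, all errors tend to zero in $P_t$-probability.

**Lemma 3.** *Let $w\in G_y$ and $q\in(0,1)$. Suppose that, for all large $t$, $N_t(w)<qN_t(y)$ implies $P_t(w\in\xi_t\mid y\in\xi_t)\ge q$. Then $\liminf N_t(w)/N_t(y)\ge q$.*

*Proof.* Let $p_t$ be the conditional probability in the statement. The martingale

$$X_t=\sum_{s<t}\big(\mathbb 1(w\in\xi_s)-p_s\mathbb 1(y\in\xi_s)\big)$$

has predictable variation at most $\sum_{s<t}P_s(y\in\xi_s)\sim N_t(y)$. The martingale strong law [12, Sections 12.13–12.14] gives $\max_{s\le t}|X_s|=o(N_t(y))$.

Let $Y_t=N_t(w)-qN_t(y)$. Its increments are bounded, and for large $s$ with $Y_s<0$ we have $Y_{s+1}-Y_s\ge X_{s+1}-X_s$. Summing over the current run of negative values gives $Y_t\ge-o(N_t(y))$. □

### 3.2 A Condition for Convergence

The condition allows a player to use the same error twice, provided that nobody with different interests moves on the way to the terminal node concerned.

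**Assumption 2.** If a terminal node $w$ lies on the frontiers of two distinct nodes of player $i$, then every mover between the earlier of these nodes and $w$ has the same payoff function as $i$.

The assumption does not remove the selection seen in Example 2. We must still exclude a trap in which a good path has a bad record, is entered only by mistake, and keeps its bad record for that reason. The key step shows that a fixed proportion of such mistakes are too small to mislead the player further down the path.

**Theorem 4.** *Under Assumption 2, play converges to the SPNE outcome with probability one.*

*Proof.* A *block* is a maximal connected set of decision nodes whose movers have the same payoff function. An *entry* is a terminal node or the first node of a block. A nonterminal node lies on the frontier of at most one node of each player. So Assumption 2 implies:

$$\text{if two nodes use }e^i_t(y),\text{ then }y\text{ is terminal and both lie in the block of its parent.}\tag{1}$$

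Hence choices in different blocks are independent under $P_t$. In particular, for an entry $r$, the choices in $G_r$ are independent of whether $r$ is reached. We prove by backward induction over entries that

$$P_t(\sigma_t\text{ follows the SPNE path of }\mathscr G_r)\to1.\tag{2}$$

By independence and Lemma 3, (2) implies $\bar u_t(y)\to u(y)$ for every $y$ on that path. Statement (2) is trivial for terminal nodes. Let $r$ be the first node of a block $B$, and assume (2) for all entries strictly below $r$.

*Step 1: values below $r$.* Let $y\in G_r$ be a decision node of player $j$. For large $t$, $\bar u_t(y)$ is a convex combination of the averages at the entries through which play can leave the block of $y$ after $y$. Also, $u^j(y)$ is the largest value of $u^j$ at those entries. Thus $\limsup\bar u^j_t(y)\le u^j(y)$.

Let $V$ denote the backward induction values in the truncated game of a node of $B$. Up to terms that vanish in $P_t$-probability,

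$$\begin{aligned}V^j(y)&\le u^j(y)&&\text{if }j\text{ moves at }y,\\ V(y)&=u(y)&&\text{if }y\text{ is on the SPNE path from an entry strictly below }r.\end{aligned}\tag{3}$$

We have just verified this on the frontier. It passes from children to parent because each child is an entry or is in its parent's block, and because the optimal child is strictly optimal.

*Step 2: choices along the path.* Let $U$ be the common payoff coordinate of the movers in $B$, and put $U^*=U(r)$. Let $r=z_0,z_1,\dots,z_m$ be the SPNE path up to its first node outside $B$. Choose $\theta<\theta'<U^*$ so that $\theta>U(y)$ for every child $y\ne z_{d+1}$ of each $z_d$, $d<m$. Then $\theta>U(y)$ for every $y$ off this path whose parent is in $B$.

In the truncated game at $z_d$, call a node an *end* if it is the first on its branch to lie on the frontier or outside $B$. The mover heads for the end whose value has the highest $U$-coordinate. We sort the values of the ends into three groups.

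- A terminal end $w\ne z_m$ has the *side value* $U(w)+e^{i(z_d)}_t(w)$. Let $T$ be the vector of all side values for all $d$, with one coordinate for each pair of player and terminal node.
- $H_d$ is the highest value of the other ends in $G_{z_{d+1}}$.
- $O_d$ is the highest value of the remaining ends.

An empty maximum is $-\infty$. Apart from ties, $\sigma_t(z_d)=z_{d+1}$ if and only if

$$\max\{H_d,T_d^+\}>\max\{O_d,T_d^-\},\tag{4}$$

where $T_d^+$ and $T_d^-$ are the highest side values used at $z_d$ inside and outside $G_{z_{d+1}}$. By (3), with probability tending to one all side values and all $O_d$ are below $\theta$. By (1), the coordinates of $T$, the $H_d$ and the $O_d$ depend on disjoint sets of errors, except that several $H_d$ may share an error at $z_m$.

Let $A_n$ be the event that (4) holds for all $d<n$. We show for $n=m-1,\dots,0$ that

$$P_t(A_{n+1}\mid A_n)\to1.\tag{5}$$

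Suppose this holds for all larger indices. By Lemma 3 and (2) at $z_m$, we have $\bar u_t(z_h)\to u(r)$ for $n<h\le m$.

Call $d\le n$ *short* if $d+k_{i(z_d)}\le n$, and *long* otherwise. The index $n$ is long. For long $d$, the end on the path is some $z_h$ with $h>n$, so $P_t(H_d>\theta')\to1$. For short $d$, the frontier contains no node strictly below $z_n$. Let $S$ be the event that (4) holds for all short $d$.

*Step 3: moderate mistakes.* We claim that, for some constant $c>0$ and all large $t$,

$$P_t(S,\ \max T\le\theta')\ge c\,P_t(S).\tag{6}$$

By Lemma 1 there is a constant $M'>\theta'$ with $P_t(S,\ \max T\le M')\ge P_t(S)/2$. Given $T$ and the short $H_d$, this event is either empty or imposes an upper bound on each of the independent short $O_d$. Requiring also that $O_d\le\theta$ for all short $d$ therefore retains at least the fraction $\prod_dP_t(O_d\le\theta)=1-o(1)$ of its probability.

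On the resulting event, apply to every side value the strictly increasing map

$$\varphi(v)=\min\{v,\ \theta+(v-\theta)/\lambda\},\qquad\lambda=\frac{M'-\theta}{\theta'-\theta}.$$

The new side values are at most $\theta'$. Inequality (4) is preserved for short $d$, because $\varphi(H_d)\le H_d$ and $\varphi(O_d)=O_d$. For large $t$, each side value has a nonincreasing density on $[\theta,\infty)$, by Assumption 1 and Lemma 2. So the map does not lower the joint density, and its Jacobian is at least $\lambda^{-\dim T}$. This proves (6).

*Step 4: conclusion.* The event that $H_d>\theta'>O_d$ for all long $d$ has probability tending to one. It is independent of the event in (6), and together they imply $A_n$. Hence $P_t(A_n)\ge(c/2)P_t(S)$ for large $t$.

On the other hand, $A_n\setminus A_{n+1}$ is contained in $S\cap\{\sigma_t(z_n)\ne z_{n+1}\}$, up to a null set. These two events are independent, since the choice at $z_n$ uses only errors strictly below $z_n$. The second has vanishing probability because $n$ is long. Thus $P_t(A_n\setminus A_{n+1})=o(P_t(S))$, which proves (5).

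It follows that $P_t(A_m)\to1$. Together with (2) at $z_m$, this gives (2) at $r$. The root is an entry, so the theorem follows. □

### 3.3 Classification of Horizons

We begin with Example 1. For finite $k\ge3$, let $\mathscr C_k$ be that game with $k-3$ forced moves inserted between $z_1$ and $z_2$. Thus $\mathscr C_3$ is the centipede game itself.

**Theorem 5.** *Let $3\le k_1<\infty$ and $3\le k_2\le\infty$. In $\mathscr C_{k_1}$, with probability one, play converges to $w_2$ and*

$$\liminf_t N_t(w_5)/N_t(z_4)\ge1/3.$$

*If $\bar F(\lambda x)/\bar F(x)\to0$ as $x\to\infty$ for every $\lambda>1$, this ratio converges to $1/3$.*

*Proof.* The frontier of $z_1$ is $\{w_1,w_2,w_3,z_4\}$. The frontiers of $z_2$, $z_3$ and $z_4$ contain only terminal nodes, so each of these nodes chooses to take with probability tending to one.

Passing at $z_3$ requires $e^1_t(w_4)>8$ or $e^1_t(w_5)>16$. These errors do not affect whether $z_3$ is reached. By Lemma 3, $N_t(z_4)=o(N_t(w_3))$.

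Put $a=N_t(w_4)$ and $b=N_t(w_5)$. Let $\pi_4$ be the probability that player 2's choices are to pass at $z_2$ and take at $z_4$. Let $\pi_5$ be the probability that they are to pass at both. The two players' errors are independent, so

$$P_t(w_5\in\xi_t\mid z_4\in\xi_t)=\frac{\pi_5}{\pi_4+\pi_5}.$$

Fix $\eta\in(0,1/2)$. Passing twice requires $e^2_t(w_5)>16$. It occurs if this error exceeds $16+\eta$ and player 2's other errors are below $\eta$. Passing and then taking requires $e^2_t(w_4)>8$ or $e^2_t(w_3)>4$. It occurs if $e^2_t(w_4)>8+\eta$ and his other errors are below $\eta$. Since $N_t(w_3)\ge2a$ eventually,

$$\begin{aligned}(1-o(1))\,\bar F((16+\eta)b)&\le\pi_5\le\bar F(16b),\\(1-o(1))\,\bar F((8+\eta)a)&\le\pi_4\le2\bar F(8a).\end{aligned}\tag{7}$$

Fix $q<1/3$. For small $\eta$, the inequality $b<q(a+b)$ implies $(16+\eta)b\le8a$, and hence $\pi_5/(\pi_4+\pi_5)\ge1/3-o(1)$. Lemma 3 gives $\liminf b/(a+b)\ge1/3$.

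Consequently $\liminf\bar u^1_t(z_4)\ge80/3>16$, while $\bar u^2_t(z_4)\ge16>8$. When her errors are small, player 1 at $z_1$ predicts a pass at $z_3$ and at $z_2$, and she passes. Player 2 takes at $z_2$ with probability tending to one, so play converges to $w_2$.

For the last claim, fix $q<2/3$. For small $\eta$ and some $\lambda>1$, the inequality $a<q(a+b)$ implies $16b\ge\lambda(8+\eta)a$. At such times (7) gives $\pi_5/\pi_4\to0$. By Lemma 3, $\liminf a/(a+b)\ge2/3$. □

For the remaining counterexamples, we impose a misleading record and show that play confirms it. The next lemma justifies this method.

**Lemma 6.** *Suppose that in a modified process, with probability one, play converges to $w$ and $\hat u_t=\bar u_t$ for all large $t$. Then play converges to $w$ with positive probability in the original process.*

*Proof.* There are countably many finite sequences of plays. So there is one after which, with positive probability, the modified process always has $\hat u_t=\bar u_t$ and converges to $w$. By Lemma 2, this sequence has positive probability in the original process. Run both processes from it with the same $\varepsilon$'s. They coincide on the event just described. □

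Call a profile $(k_1,\dots,k_n)$ *sound* if play converges almost surely to the SPNE outcome in every generic $n$-player game.

**Theorem 7.** *Let $n\ge2$, and fix any density satisfying Assumption 1. A profile is sound if and only if*

$$k_i\in\{1,2\}\text{ for all }i,\qquad\text{or}\qquad k_i\in\{1,\infty\}\text{ for all }i.$$

*For every other profile there is a generic game in which, with positive probability, play converges to an outcome that gives some player less than her maxmin payoff.*

*Proof.* ($\Leftarrow$) Suppose all horizons are at most two. Two nodes with the same terminal node on their frontiers must be its parent and grandparent. So Assumption 2 holds, and Theorem 4 applies.

Suppose all horizons are one or infinite. With probability tending to one, the players with infinite horizon choose their SPNE actions at all their nodes. Let $G^*$ be the set of nodes that can be reached without a deviation by these players.

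For $z\in G^*$, write $\{z\in\xi_t\}=C\cap C'$, where $C$ says that the players with infinite horizon follow the path to $z$, and $C'$ says that the others do. Then $P_t(C)\to1$, and $C'$ is independent of $C$ and the choices in $G_z$ jointly. Conditioning on reaching $z$ thus changes the distribution of those choices by $o(1)$. So (2) at $z$ implies $\bar u_t(z)\to u(z)$.

Now (2) follows by backward induction on $G^*$. If the mover has infinite horizon, her optimal child lies in $G^*$. If she has horizon one, all her children lie in $G^*$, so their averages converge to their SPNE values. In both cases she chooses the optimal child with probability tending to one.

($\Rightarrow$) Any other profile contains distinct players $i,j$ who fall under one of three cases:

- (A) $3\le k_i<\infty$ and $k_j\ge2$;
- (B) $3\le k_i<\infty$ and $k_j=1$;
- (C) $k_i=\infty$ and $k_j=2$.

Use the tree of Figure 1, with $i$ moving at $z_2$ and $z_4$, and $j$ at $z_3$. In (A) and (B), give $z_1$ to $i$ and insert $k_i-3$ forced moves between $z_1$ and $z_2$. The frontier of $z_1$ is then $\{w_1,w_2,w_3,z_4\}$. In (C), give $z_1$ to $j$ and insert one forced move between $z_3$ and $z_4$. The frontier of $z_1$ is then $\{w_1,w_2,z_3\}$. In (B) and (C), the frontier of $z_3$ is $\{w_3,z_4\}$.

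The payoffs $(u^j,u^i)$ are below. Any other players have no moves and arbitrary generic payoffs.

| | $w_1$ | $w_2$ | $w_3$ | $w_4$ | $w_5$ |
|---|---|---|---|---|---|
| (A) | (4,12) | (2,8) | (16,4) | (8,32) | (64,16) |
| (B), (C) | (2,3) | (1,2) | (6,4) | (7,1) | (0,0) |

Reading $0/0$ as $0$, modify two estimates:

$$\begin{aligned}\hat u_t(z_4)&=p\,u(w_5)+(1-p)\,u(w_4),& p&=\max\{1/4,\ N_t(w_5)/N_t(z_4)\},\\ \hat u_t(z_3)&=p'u(w_3)+(1-p')\,\hat u_t(z_4),& p'&=\max\{3/4,\ N_t(w_3)/N_t(z_3)\}.\end{aligned}$$

In (A), $\hat u_t(z_4)\ge(22,16)$. In (B) and (C), $\hat u^j_t(z_4)\le21/4$ and $\hat u_t(z_3)\ge(9/2,3)$. So in each case, for large $t$, a mover whose errors on the frontier are below $1/2$ passes at $z_1$, takes at $z_2$, and takes at $z_3$. Hence modified play converges to $w_2$.

It remains to show that the modification is eventually inactive. The errors used at $z_3$ do not affect whether $z_3$ is reached, so $N_t(w_3)/N_t(z_3)\to1$.

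Define $a,b$ as in Theorem 5. Define $\pi_4,\pi_5$ as there for player $i$, with the additional requirement in (A) and (B) that she pass at $z_1$. The probability of $w_5$ given $z_4$ is again $\pi_5/(\pi_4+\pi_5)$. In (A), the bounds (7) still hold, because the events used for the lower bounds make her pass at $z_1$.

In (B) and (C), passing at $z_2$ and taking at $z_4$ requires $e^i_t(w_3)>1$ or $e^i_t(w_4)>1$. Thus $\pi_4\le2\bar F(a)$ eventually. Suppose instead that $e^i_t(w_5)>1+\eta$ and her other errors are below $\eta<1/2$. She passes at $z_4$, and at $z_1$ if it is hers. She also passes at $z_2$. Indeed, if she predicts that $j$ takes, she expects at least 4. If she predicts that $j$ passes, then $e^i_t(w_5)>6$, and she expects more than 6. Thus $\pi_5\ge(1-o(1))\bar F((1+\eta)b)$.

In all cases Lemma 3 gives $\liminf b/(a+b)\ge1/3$, exactly as in Theorem 5. So $\hat u_t=\bar u_t$ eventually. By Lemma 6, the original process converges to $w_2$ with positive probability. The mover at $z_1$ can secure $w_1$, which she strictly prefers. □

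## 4 Examples

The counterexamples above mix common and opposed interests. We now consider the two extremes.

### 4.1 Common Interests and Single Moves

**Corollary 8.** *For arbitrary horizons, play converges almost surely to the SPNE outcome in each of the following cases:*

*(i) all players have the same payoff function;*

*(ii) no player moves twice on any path;*

*(iii) the rule is changed so that errors are drawn afresh at every decision node.*

*Proof.* Assumption 2 is immediate in (i) and vacuous in (ii). For (iii), treat each decision node as a separate player with its owner's payoffs and horizon, and apply (ii). □

Part (i) includes one-player problems, which explains the condition $n\ge2$ in Theorem 7. Part (iii) shows that the failures depend on a player keeping the same view of the payoffs throughout a play.

### 4.2 A Zero-Sum Game

Player 1 moves at $z_0,z_1,z_2,z_3$. At $z_0$ she either stops, for a payoff of 0, or proceeds through $k_1-3$ forced moves to $z_1$. At $z_d$, for $d=1,2,3$, she either continues or tries a swindle $y_d$. Continuing at $z_3$ ends the game at $g$, which pays her 2. At $y_d$, player 2 chooses between the refutation $r_d$ and the blunder $b_d$. These are terminal nodes paying player 1 $-2d$ and $4d$, respectively. Player 2's payoffs are the negatives of player 1's.

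The value is 2, and player 1 obtains it simply by continuing. She may nevertheless reach $z_3$ almost only when she intends a swindle, which gives $z_3$ a losing record.

**Theorem 9.** *Let $f(x)=\exp(-x)$ for $x>0$, let $3\le k_1<\infty$, and let $k_2$ be arbitrary. With positive probability, play converges to stopping at $z_0$.*

*Proof.* The frontier of $z_0$ consists of the stopping node and $r_1,b_1,y_2,z_3$. The frontiers of $z_1,z_2,z_3$ contain $g$. They contain only terminal nodes, except that $y_3$ is on the frontier of $z_1$ when $k_1=3$.

Consider the modified process with $\hat u^1_t(z_3)=-\hat u^2_t(z_3)=\min\{\bar u^1_t(z_3),-1\}$. Write $n_d=N_t(y_d)$ and $\beta_d=N_t(b_d)$.

*Step 1: blunders.* On a visit to $y_d$, player 2 blunders with probability $\exp(-6d\beta_d)N_t(r_d)/n_d$. This tends to zero, so $N_t(r_d)\sim n_d$ and $\bar u^1_t(y_d)\to-2d$.

Apply Lévy's lemma with time counted in visits to $y_d$. Since $\beta_d$ is nondecreasing, $\beta_d\ge(1-o(1))\,n_d\exp(-6d\beta_d)$. Also, for each $\eta>0$, only finitely many blunders occur while $6d\beta_d\ge(1+\eta)\log n_d$. Therefore

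$$\exp(-6d\beta_d)=n_d^{-1+o(1)}.\tag{8}$$

*Step 2: lower bounds.* From now on all errors are player 1's. Fix $\eta\in(0,1/4)$. Suppose $e_t(b_c)\in(6c+\eta,6c+2\eta)$ for every $c\le d$, and all other errors are below $\eta$. She then predicts a blunder at each such $y_c$ and values it between $10c$ and $10c+1$. These increasing values lead her to $y_d$.

By (8), and since $\eta$ is arbitrary, $P_t(y_d\in\xi_t)\ge(n_1\cdots n_d)^{-1-o(1)}$. Summing over time gives

$$n_1^2\ge t^{1-o(1)},\qquad n_1n_2^2\ge t^{1-o(1)},\qquad n_1n_2n_3^2\ge t^{1-o(1)}.\tag{9}$$

She also reaches $z_3$ if $e_t(z_3)>7$ and all other errors are below $\eta$. Hence $N_t(z_3)\ge(1-o(1))\,t\exp(-7N_t(z_3))$, and

$$N_t(z_3)\ge(1/7-o(1))\log t.\tag{10}$$

*Step 3: upper bounds.* Choosing $y_d$ requires valuing it above 2, so it requires $e_t(b_d)>6d$ or $e_t(r_d)>1$. By (8), this has probability at most $n_d^{-1+o(1)}$. For $d=2$, these errors are not used at $z_0$. Thus

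$$P_t(y_1\in\xi_t)\le n_1^{-1+o(1)},\qquad P_t(y_2\in\xi_t\mid z_1\in\xi_t)\le n_2^{-1+o(1)}.$$

If the chance of success after $n$ successes is at most $n^{-1+o(1)}$, then $m$ trials yield at most $m^{1/2+o(1)}$ successes. To see this, apply Lévy's lemma to the trials $h$ at which $n\ge\sqrt h$. The other trials yield at most $\sqrt m+1$ successes. Therefore

$$n_1\le t^{1/2+o(1)},\qquad n_2\le N_t(z_1)^{1/2+o(1)}.\tag{11}$$

By (9), $n_2\ge t^{1/4-o(1)}$.

For large $t$, proceeding at $z_0$ requires $e_t(b_1)>6$, or an error above 1 at $r_1$, $y_2$ or $z_3$. By (8) and the lower bounds on the counts,

$$P_t(z_1\in\xi_t)\le t^{-1/7+o(1)}.$$

So modified play converges to stopping, and $N_t(z_1)\le t^{6/7+o(1)}$. Now (11) gives $n_2\le t^{3/7+o(1)}$, and (9) gives $n_3\ge t^{1/28-o(1)}$.

*Step 4: the record at $z_3$.* Suppose $t$ is large and the errors at $r_1,y_2,y_3,z_3$ and $g$ are at most 1. Player 1 proceeds at $z_0$ only if she values $y_1$ above 10. She then continues at $z_1$ only if she values $y_2$ or $y_3$ above 10 on the basis of its terminal nodes. That valuation persists at her later moves, whereas she values $g$ at no more than 3. So play does not end at $g$.

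The counts at $r_1,y_2,y_3,z_3$ grow at least like powers of $t$, so their errors exceed 1 only finitely often. The error at $g$ exceeds 1 only finitely often while $N_t(g)\ge2\log t$. Hence $N_t(g)=O(\log t)=o(n_3)$, and $\bar u^1_t(z_3)\to-6$. The modification is eventually inactive, and Lemma 6 applies. □

## 5 Concluding Remarks

Convergence to the SPNE outcome is not monotone in foresight. A common horizon works in every generic game precisely when it is one, two or infinite. At other horizons a player can evaluate a position by the record of those who reached it by mistake, and further experience need not correct that record.

We have assumed generic payoffs and a common error density with a regular tail, whereas Pak and Xu allow some payoff ties and more general errors. We have not extended Theorem 4 to their setting. For every common finite horizon of at least three, Theorem 5 gives failure with probability one. For the unsound profiles that it does not cover, and for zero-sum games, we have proved failure only with positive probability.

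## References

[1] Fudenberg, D. and K. He (2026). Off-Path Experimentation and Equilibrium Selection. arXiv:2612.39646.

[2] Fudenberg, D., D. Kreps, and D. Levine (1988). On the Robustness of Equilibrium Refinements. *Journal of Economic Theory*, 44: 354-380.

[3] Jehiel, P. (1998). Learning to Play Limited Forecast Equilibria. *Games and Economic Behavior*, 22: 274-298.

[4] Jehiel, P. and D. Samet (2005). Learning to Play Games in Extensive Form by Valuation. *Journal of Economic Theory*, 124: 129-148.

[5] Laslier, J-F. and B. Walliser (2005). A Reinforcement Learning Process in Extensive Form Games. *International Journal of Game Theory*, 33: 219-227.

[6] McKelvey, R. and T. Palfrey (1992). An Experimental Study of the Centipede Game. *Econometrica*, 60: 803-836.

[7] Nau, D. (1982). An Investigation of the Causes of Pathology in Games. *Artificial Intelligence*, 19: 257-278.

[8] Nguyen, K. and R. Ramanujan (2024). Lookahead Pathology in Monte-Carlo Tree Search. *Proceedings of ICAPS 2024*. arXiv:2212.05208.

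[9] Pak, M. and B. Xu (2016). Generalized Reinforcement Learning in Perfect-Information Games. *International Journal of Game Theory*, doi:10.1007/s00182-015-0499-1. Our statements about this paper refer to the January 2014 manuscript.

[10] Rampal, J. (2022). Limited Foresight Equilibrium. *Games and Economic Behavior*, 132: 166-188.

[11] Sandholm, W., S. Izquierdo, and L. Izquierdo (2019). Best Experienced Payoff Dynamics and Cooperation in the Centipede Game. *Theoretical Economics*, 14: 1347-1385.

[12] Williams, D. (1991). *Probability with Martingales*. Cambridge: Cambridge University Press.
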